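\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Growth is not all you need: Compressing Thin Sets of Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aksenov, Bodnia, Freedman, and Mulligan model a definition as a macro, a named substring.
Few macros expand expressivity exponentially in the free abelian monoid, but only linearly in the free monoid.
They trace this to growth, and infer that human mathematics is a polynomially growing subset of formal mathematics.
We determine how far the link between growth and compression extends.
If a substring-closed set has $O(r^d)$ words of length $r$, with $d>1$, then $O(r^{\theta})$ macros of length at most $r$ give exponential expansion for $\theta=d-1$ and doubly exponential expansion for $d-1<\theta<d$.
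We construct a set for which both rates are optimal, and for which every $\theta<d-1$ gives only linear expansion.
For the substrings of one infinite word, with growth $O(r(\log r)^\alpha)$, we find the worst-case reach of $s$ tokens from logarithmically many macros.
It is exponential for $\alpha=0$, is $\exp\Theta((\log s)^{1/\alpha})$ for $0<\alpha\le1$, and is linear for $\alpha>1$.
Conversely, logarithmic density and exponential expansion force a set of words to have growth at most $r^{O(\log\log r)}$, and this is attained.
With relations, growth can even be exponential: we give a finitely presented example with a zero, in which every nonzero element has finitely many spellings.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we show that a set of strings can be very thin and still resist compression, and we measure how strongly it can resist.

The question comes from Aksenov, Bodnia, Freedman, and Mulligan \cite{ABFM}.
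Their guiding example is place notation: naming the powers of ten lets $s$ tokens reach every number up to an exponential in $s$.
They prove that the free abelian monoid $A_n$ behaves in this way, whereas polynomially many macros in the free monoid $F_n$ gain only a constant factor.
They attribute the contrast to polynomial versus exponential growth.
Since the Lean library MathLib compresses like $A_n$, they infer that human mathematics (HM) is a subset of polynomial growth inside formal mathematics (FM).

Their theorems concern two whole monoids, while their inference concerns a subset.
We therefore ask what growth says about the compression of a subset $H\subseteq F_n$, and what compression says about its growth.
We take $H$ to be \emph{hereditary}, meaning closed under substrings.
An important case is a \emph{text language}, the set of substrings of one right-infinite word, which one may picture as an ever-lengthening literature.

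Our own guiding example is the ruler.
Its pattern of marks is built by writing the previous pattern, a new mark, and the previous pattern again.
Now allow a choice of color for the new mark at each scale.
The resulting words form a hierarchy of three-token definitions, and their substrings have polynomial growth.
But a long macro fits very few of the colored rulers, so a sparse macro set gains only a constant factor.

Our main results show that colored rulers are the worst case.
At growth $r^d$ with $d>1$, every hereditary set has a macro set of density $r^{d-1}$ with exponential expansion, and any larger exponent allows doubly exponential expansion (Theorem~\ref{thm:poly}).
Every text language of linear growth has an analog of place notation, and logarithmic density still gives superlinear expansion at growth $r\log r$ (Theorem~\ref{thm:log}).
Rulers match these bounds throughout Table~\ref{tab:main} (Theorem~\ref{thm:ruler}).
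In particular, growth $r(\log r)^{1+\varepsilon}$ is enough to reduce every logarithmic macro set to the linear expansion seen in $F_n$.

The converse implication also fails.
For sets of words it fails narrowly: the fastest growth compatible with logarithmic density and exponential expansion is $r^{\Theta(\log\log r)}$ (Theorem~\ref{thm:converse}).
For finitely presented monoids, the growth can be exponential (Theorem~\ref{thm:machine}).

The closest earlier work lies in two fields.
Cassaigne, Frid, Puzynina, and Zamboni \cite{CFPZ14,CFPZ19} ask when a \emph{bounded} number of macros suffices for every word.
They prove that a text language has at most linear growth exactly when its words are products of two words from a set with boundedly many words of each length.
They also give obstructions to bounded factorization just above quadratic growth.
We study sparser macro sets, for which the number of tokens is unbounded and its rate is the question.
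In data compression, Kociumaka, Navarro, and Prezza \cite{KNP}, following \cite{CEKNP}, show that a string of length $N$ with at most $\delta r$ substrings of each length $r$ has a run-length grammar of size $O(\delta\log(N/\delta))$.
We take from this work the principle that $p$ substrings of length $r$ call for about $p/r$ names at that scale.
Parts (a) of Theorems~\ref{thm:poly} and~\ref{thm:log} carry it to infinite sets, with one macro set for all scales and no run-length rules.
Our cut points adapt random minimizers \cite{SWA} and string synchronizing sets \cite{KK}.

Section~\ref{sec:models} states and proves the theorems.
Section~\ref{sec:mathlib} relates them to the MathLib measurements.
Section~\ref{sec:discussion} examines the hypotheses, and Section~\ref{sec:outlook} lists open questions.

\section{Hereditary Models}\label{sec:models}

Let $G$ be the alphabet of $F_n$, let $|w|=|w|_G$ be word length, and let $B_G(r)$ be the ball of radius $r$.
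A \emph{macro set} is a set $M$ of nonempty words, and its \emph{density} is the function $|M\cap B_G(r)|$.
The elements of $G'=G\cup M$ are \emph{tokens}, and $|w|_{G'}$ is the least number of tokens with product $w$.
The \emph{growth} of $H\subseteq F_n$ is the number $p_H(r)$ of its words of length exactly $r$.
We restrict the expansion function of \cite{ABFM} to $H$:
\[
f^H_{G'}(s)=\sup\{r\in\N: |w|_{G'}\le s\text{ for all }w\in H\cap B_G(r)\}.
\]
Always $f^H_{G'}(s)\ge s$.
Taking $H=F_n$ gives their free model, and taking the sorted words $a_1^{m_1}\cdots a_n^{m_n}$ gives a hereditary version of their abelian model.

Table~\ref{tab:main} collects the results.
Implied constants may depend on $H$, $M$, and the exponents, but not on $r$ or $s$.
We read $(\log r)^\alpha$ as $(\log(e+r))^\alpha$.
The \emph{positions} of $w$ are the gaps $0,\dots,|w|$, and $w[x,y)$ is the substring between positions $x$ and $y$.

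\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Growth & Density & Expansion & Theorems\\
\hline
$r^d$, $d>1$ & $r^\theta$, $\theta<d-1$ & $\Theta(s)$ & \ref{thm:ruler}\\
$r^d$, $d>1$ & $r^{d-1}$ & $e^{\Theta(s)}$ & \ref{thm:poly}, \ref{thm:ruler}\\
$r^d$, $d>1$ & $r^\theta$, $d-1<\theta<d$ & $\exp(e^{\Theta(s)})$ & \ref{thm:poly}, \ref{thm:ruler}\\
\hline
$r$ & $\log r$ & $e^{\Theta(s)}$ & \ref{thm:log}, \ref{thm:ruler}\\
$r(\log r)^\alpha$, $0<\alpha\le1$ & $\log r$ & $\exp\Theta((\log s)^{1/\alpha})$ & \ref{thm:log}, \ref{thm:ruler}\\
$r(\log r)^\alpha$, $\alpha>1$ & $\log r$ & $\Theta(s)$ & \ref{thm:ruler}\\
\hline
\end{tabular}
\medskip
\caption{The best expansion that a growth bound guarantees.
The upper rows concern hereditary sets, and the lower rows text languages.
In each row, every such set has a macro set achieving the stated expansion, and for one binary text language no macro set does better, up to the constants in $\Theta$.}
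\label{tab:main}
\end{table}

\subsection{What Slow Growth Guarantees}

The plan is to cut a word at positions that can be recognized from nearby letters.
Such positions are rare, so few different words lie between them.
Periodic stretches have no such positions, and there we use the abelian macros of \cite{ABFM}.

\begin{theorem}[Density $r^{d-1}$ gives exponential expansion]\label{thm:poly}
Let $d>1$, and let $H\subseteq F_n$ be hereditary with $p_H(r)=O(r^d)$.
\begin{enumerate}
\item[(a)] Some macro set of density $O(r^{d-1})$ has $f^H_{G'}(s)\ge e^{cs}$.
\item[(b)] For each $\theta>d-1$, some macro set of density $O(r^\theta)$ has $f^H_{G'}(s)\ge\exp(e^{cs})$.
\end{enumerate}
In each case the bound holds for some $c>0$ and all large $s$.
\end{theorem}

\begin{proof}
Steps 0--3 will be reused.
They assume only that $p_H\le P$, where $P$ is nondecreasing and $P(2r)=O(P(r))$.

\medskip\noindent\textbf{Step 0: Periodic words.}
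A word with periods $\pi$ and $\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$ \cite{FW}.
Suppose a word has least period $\pi$ and length at least $2\pi$.
Its \emph{root} is its lexicographically least substring of length $\pi$.
The occurrences of the root begin at the \emph{root positions}, which are spaced exactly $\pi$ apart.
The word between two root positions is a power of the root.
By the quoted theorem, every substring of length at least $2\pi$ has the same least period and root.
Hence if two periodic substrings overlap in at least twice the larger least period, their union is periodic with their common root.

\medskip\noindent\textbf{Step 1: Stations and cuts.}
Set
\[
t_0=1000,\qquad t_{j+1}=\lfloor 5t_j/4\rfloor,\qquad k_j=\lfloor t_j/1000\rfloor,\qquad R_j=\lceil 0.6\,t_j\rceil.
\]
Then $1.249\le t_{j+1}/t_j\le1.25$ and $997(5/4)^j\le t_j\le1000(5/4)^j$.
For each \emph{level} $j$, fix a linear order on the words of length $2R_j$, to be chosen in Step~3.

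The level-$j$ \emph{view} from a position $x$ of $w$ is $w[x-R_j,x+R_j)$.
Let $x$ be at least $R_j+k_j$ from both ends of $w$.
Call $x$ a level-$j$ \emph{anchor} if the views from $x,\dots,x+k_j$ are distinct and the view from $x$ is the least, or if the same holds for $x-k_j,\dots,x$.
This depends only on the letters within $R_j+k_j$ of $x$, which form the \emph{witness} of $x$.

A level-$j$ \emph{station} is a position $q$ with $t_j\le q\le|w|-t_j$.
Its \emph{window} is the substring of radius $\lceil t_j/2\rceil$ about $q$.
There are two kinds of station.
\begin{itemize}
\item If the views from $q-k_j,\dots,q+k_j$ are distinct, the station is \emph{anchored}.
Its \emph{cut} is the position with the least of these views, which is an anchor.
\item Otherwise the station is \emph{periodic}.
Two of the views agree, so the window has a period at most $2k_j$.
The \emph{cut} is the first root position at or after $q$.
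\end{itemize}
In both cases the cut is within $2k_j\le t_j/500$ of the station.

Two stations are \emph{neighbors} if their levels are $j-1$ and $j$ and their distance lies in $[0.1t_j,0.7t_j]$.
Their windows then overlap in at least $0.2t_j$ letters.
If both are periodic, Step~0 shows that the word between their cuts is a power of their common root.

For $r=|w|\ge2t_1$, let $J$ be maximal with $2t_J\le r$, so that $r<2.5t_J$.
The \emph{standard chain} consists of the stations
\[
t_0<t_1<\dots<t_J<r-t_{J-1}<\dots<r-t_0,
\]
with levels $0,1,\dots,J,J-1,\dots,0$.
Consecutive stations in it are neighbors.

\medskip\noindent\textbf{Step 2: Links and ramps.}
Let $w$ range over $H$.
For $i<j$, an \emph{$(i,j)$-link} is a substring of length in $[t_j/20,2t_j]$ whose ends are the cuts of anchored stations of levels $i$ and $j$, in either order.
The word between the cuts of two anchored neighbors is a link.
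So is the word between the cuts of any two anchored stations in the same half of the standard chain, where the station $t_J$ belongs to both halves.

Now suppose an anchored station of level $j$, with cut $x$, has a periodic neighbor $q$ of level $j'$.
Among the positions between $x$ and $q$, inclusive, that are congruent to $x$ modulo $k_{j'}$, let $z$ be the closest to $q$.
Let $y$ be the first root position of the window of $q$ at or after $z$.
Then $y$ lies between $x$ and the cut of $q$.
Call the word between $x$ and $y$ a level-$j$ \emph{ramp}; its length is at least $t_j/20$.
The word between the two cuts consists of this ramp and a power of the root.

\medskip\noindent\textbf{Step 3: Counting.}
Let the level-$j$ \emph{context} of a position be the substring of radius $20t_j$ about it.
We claim that the orders can be chosen so that, for all $i<j$ and all $\ell\ge1$,
\begin{align}
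\#\{(i,j)\text{-links}\}&=O\bigl((j-i)^4P(t_j)/t_i\bigr),\label{eq:links}\\
\#\{\text{ramps and anchor contexts of level }j\}&=O\bigl(P(t_j)/t_j\bigr),\label{eq:ramps}\\
\#\{\text{roots $u$ of periodic stations}:\ell/2<|u|\le\ell\}&=O\bigl(P(\ell)/\ell\bigr).\label{eq:roots}
\end{align}
For \eqref{eq:roots}, a window with root $u$ has length at least $500|u|$.
It therefore contains $|u|$ distinct words of $H$ of length $2\ell$, and each of them determines $u$.

Next choose the orders independently and uniformly at random.
A fixed position of a fixed word is a level-$j$ anchor with probability at most $2/(k_j+1)=O(1/t_j)$.
An $(i,j)$-link is determined by its length, by which end has level $j$, and by the shortest substring containing the witnesses of both ends.
Given the first two, the third is a word of $H$ of a prescribed length at most $4t_j$, with anchors at two prescribed positions.
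If $N_{ij}$ counts all such triples, then
\[
\E N_{ij}=O\bigl(t_j\cdot P(t_j)/(t_it_j)\bigr)=O(P(t_j)/t_i).
\]
A level-$j$ ramp is determined by $j'$, by $z-x$, and by the shortest substring containing both $w[z,z+4k_{j'})$ and the witness of $x$.
The first two take $O(1)$ values, and the third has an anchor at a prescribed position.
Let $N_j$ count these triples together with the words of $H$ of length $40t_j$ whose midpoint is a level-$j$ anchor.
Then $\E N_j=O(P(t_j)/t_j)$.

To control all levels together, fix the orders one at a time.
At level $j$ require
\begin{align*}
N_j&\le10\,\E N_j,\\
\E[N_{jh}\mid\text{order }j]&\le10(h-j)^2\,\E N_{jh}&&\text{for all }h>j,\\
N_{ij}&\le10(j-i)^2\,\E[N_{ij}\mid\text{order }i]&&\text{for all }i<j.
\end{align*}
Given the earlier orders, Markov's inequality bounds the probability of any failure by $\frac1{10}(1+2\sum_{m\ge1}m^{-2})<1$.
So a suitable order exists at every level, and \eqref{eq:links} and \eqref{eq:ramps} follow.

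\medskip\noindent\textbf{Step 4: Exponential expansion.}
Take $P(r)=Cr^d$ and an integer $\kappa>1/(d-1)$.
By the Hilbert--Waring theorem, there is a $g$ such that every natural number is a sum of at most $g$ perfect $\kappa$-th powers.
Let $M$ consist of all ramps, all $(j-1,j)$-links, and the words $u^{m^\kappa}$ with $m\ge1$ and $u$ the root of a periodic station.

The links and ramps of length at most $r$ number $O(\sum_{t_j\le20r}t_j^{d-1})=O(r^{d-1})$.
Summing \eqref{eq:roots} over powers of two $\ell\le2r$, the remaining macros of length at most $r$ number
\[
O\Bigl(\sum_\ell\ell^{d-1}(r/\ell)^{1/\kappa}\Bigr)=O(r^{d-1}).
\]
Each power of a root costs at most $g$ tokens.
Hence each of the $2J$ gaps between cuts of the standard chain costs at most $g+1$.
Only $O(1)$ letters lie outside the extreme cuts.
Thus $|w|_{G'}=O(\log|w|)$ for long $w\in H$, which proves (a).

\medskip\noindent\textbf{Step 5: Doubly exponential expansion.}
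Choose $\gamma$ with $\max(0,d-\theta)<\gamma<1$, and add all $(i,j)$-links with $i\ge\lfloor\gamma j\rfloor$.
For each $j$, this adds $O(j^4t_j^{d-\gamma})=O(t_j^\theta)$ macros of length at least $t_j/20$.
The density is therefore $O(r^\theta)$.

In either half of the standard chain, consider the stations of levels $\lfloor\gamma j\rfloor,\dots,j$.
If none is anchored, the word between their extreme cuts is a single power of a root.
Otherwise, the first and last anchored stations coincide or are joined by a link in $M$.
The word then has the form
\[
\text{power}\cdot\text{ramp}\cdot\text{link}\cdot\text{ramp}\cdot\text{power},
\]
with some parts possibly absent, and costs at most $2g+3$ tokens.
Iterating $j\mapsto\lfloor\gamma j\rfloor$ takes $J$ to $0$ in $O(\log(J+1))$ steps.
Thus $|w|_{G'}=O(\log\log|w|)$ for long $w\in H$, which proves (b).
\end{proof}

Logarithmic density is the regime that \cite{ABFM} propose for HM.
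It leaves only $O(1)$ macros per scale on average, so the Waring macros are no longer affordable.

\begin{theorem}[Nearly linear growth allows logarithmic density]\label{thm:log}
Let $H$ be a text language with $p_H(r)=O(r(\log r)^\alpha)$.
\begin{enumerate}
\item[(a)] If $\alpha=0$, some macro set of density $O(\log r)$ has $f^H_{G'}(s)\ge e^{cs}$ for some $c>0$ and all large $s$.
\item[(b)] If $0<\alpha\le1$, then for every $K$ some macro set of density $O(\log r)$ has $f^H_{G'}(s)\ge\exp(K(\log s)^{1/\alpha})$ for all large $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Extend the infinite word to the left by repeating a new letter.
This gives a nonperiodic two-sided word $\xi$ and adds at most $r$ substrings of length $r$.
Macros containing the new letter can be discarded at the end, so we may take $H$ to be the set of substrings of $\xi$.
Put $\omega(r)=(\log r)^\alpha$, and apply Steps 0--3 above with $P(r)=Cr\omega(r)$.
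Identify each $w\in H$ with one of its occurrences in $\xi$.

\medskip\noindent\textbf{Step 1: Few long runs.}
A level-$j$ \emph{run} is an interval of $\xi$, possibly infinite, that has length at least $t_j$ and least period at most $2k_j$, and cannot be extended with that period.
Every run has an endpoint, since $\xi$ is not periodic.
Whether a position is an endpoint of such a run depends only on the letters within $t_j+1$ of it.

By the overlap property of periodic words, right endpoints of distinct level-$j$ runs are more than $t_j/2$ apart.
We now slide a window, as in \cite[Lemma~3.5]{CFPZ14}.
For a right endpoint $x$ and $0\le i\le t_j/2$, the word $\xi[x-20t_j-i,\,x+21t_j-i)$ determines $i$, and hence the context of $x$.
So right endpoints have at most $2P(41t_j)/t_j=O(\omega(t_j))$ different contexts.
The same holds for left endpoints.

It follows that the set $U_j$ of roots of level-$j$ runs has size $O(\omega(t_j))$.
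It contains the root of every periodic station of level $j$.
Moreover,
\begin{equation}\label{eq:inherit}
u\in U_j,\quad i\le j,\quad |u|\le2k_i\qquad\Longrightarrow\qquad u\in U_i.
\end{equation}

\medskip\noindent\textbf{Step 2: Cuts for linear growth.}
Let $\alpha=0$.
A level-$j$ \emph{landmark} is an anchor or a run endpoint of that level.
By \eqref{eq:ramps} and Step~1, landmarks have $O(1)$ different contexts at each level.
Two anchors with the same context are more than $k_j$ apart, by the distinctness of views in the definition of an anchor.
Hence an interval of length $t_j$ contains $O(1)$ level-$j$ landmarks.

Call a level-$j$ station of the standard chain \emph{deep} if it is periodic and the run containing its window has no endpoint within $5t_j$ of it.
Every other station has a level-$j$ landmark within $5t_j$.
For each such station, choose a landmark and move the cut to a position that is within $k_j$ of the station and congruent to the landmark modulo $k_j$.

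If neither of two consecutive stations is deep, the word between their cuts is determined by the context of the higher-level landmark and $O(1)$ further choices.
These choices are the other landmark and the two offsets.
If exactly one station is deep, define a ramp from the other station's cut as before.
It is determined by the context of that station's landmark and $O(1)$ further choices.
Put all these words in $M$.
For each $j$ there are $O(1)$ of them, of length at least $t_j/20$.

\medskip\noindent\textbf{Step 3: The cost of powers telescopes.}
What remains of $w$ is $O(1)$ letters at its ends, and one power $u^m$ for each maximal block of consecutive deep stations.
Let $i$ and $j$ be the lowest and highest levels in such a block.
Then $|u^m|=O(t_j)$.

We claim that $|u|=\Omega(t_i)$.
This is trivial if $i=0$.
Otherwise a level-$i$ station of the block is adjacent to a station $q$ of level $i-1$ outside the block.
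The run extends at least $4.3t_i>5t_{i-1}$ on both sides of $q$.
If $|u|\le2k_{i-1}$, then $q$ would be periodic with this same run, and hence deep.
So $|u|>2k_{i-1}$, as claimed.

Therefore $m=O(t_j/t_i)$, and binary notation writes $u^m$ as a product of $O(j-i+1)$ words $u^{2^h}$.
Add the words so used to $M$.
The block has at least $j-i+1$ stations, so the cost of all blocks together is $O(J)=O(\log|w|)$.

To count the added macros, consider those with length in $[t_j,t_{j+1})$.
Each root contributes at most one.
If $|u|\le2k_j$, then $u\in U_j$, which leaves $O(1)$ choices.
Otherwise $2k_j<|u|<t_{j+1}$, which leaves $O(1)$ choices by \eqref{eq:roots}.
Thus $M$ has density $O(\log r)$, and (a) follows.

\medskip\noindent\textbf{Step 4: Macros at selected scales.}
Let $0<\alpha\le1$, fix $\varepsilon>0$, and return to the original cuts.
Define
\[
j_0=0,\qquad j_{h+1}=j_h+20+\lceil\varepsilon j_h^\alpha\rceil,\qquad T_h=t_{j_h}.
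\]
Then $T_{h+1}\ge80T_h$.
At \emph{stage} $h$ we add three kinds of macros:
\begin{enumerate}
\item[(i)] the $(j_h,j_h+1)$-links, and the ramps of levels $j_h$ and $j_h+1$;
\item[(ii)] the words $u$ and $u^{\lceil T_h/|u|\rceil}$, for $u\in U_{j_h}\cup U_{j_h+1}$;
\item[(iii)] if $h\ge1$, the words between the cut $x$ of a level-$j_h$ station and the cuts of the level-$j_{h-1}$ stations $x\pm\lfloor T_h/4\rfloor$.
\end{enumerate}
The words in (iii) depend only on the letters within $T_h/3$ of $x$.
These letters are determined by an anchor context or by a root in $U_{j_h}$.
So stage $h$ adds $O(\omega(T_h))=O(j_{h+1}-j_h)$ macros.

By \eqref{eq:inherit}, the stages at which a given root appears are consecutive, and a root first appearing at stage $h\ge1$ has length $\Omega(T_{h-1})$.
Thus every macro that is new at stage $h\ge1$ has length $\Omega(T_{h-1})$.
The stage counts telescope, and $j_{h+1}=O(1+j_{h-1})$.
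Hence the density is $O(\log r)$.

\medskip\noindent\textbf{Step 5: Parsing at selected scales.}
Let $r=|w|$ be large, let $I$ be maximal with $3T_I\le r$, and put $\Sigma=\sum_{h\le I}T_{h+1}/T_h$.
Suppose $u$ appears at stage $h\le I$.
A power of $u$ of length $O(T_h)$ costs $O(\Sigma)$ tokens, by greedy use of the macros in (ii).

Let $q<q'$ be level-$j_h$ stations with $q'-q\ge T_h$.
Divide the interval between them as evenly as possible into $2\lceil(q'-q)/T_h\rceil$ parts.
Each part has length between $\lfloor T_h/4\rfloor$ and $\lceil T_h/2\rceil$.
Giving the division points levels $j_h$ and $j_h+1$ alternately produces a chain of neighbors.
Each gap between its cuts costs $O(\Sigma)$ tokens.

Use such a chain to join the stations $T_I$ and $r-T_I$.
Then move left, for $h=I,\dots,1$.
From the cut $x$ of the level-$j_h$ station $T_h$, one macro in (iii) reaches the cut of the level-$j_{h-1}$ station $x-\lfloor T_h/4\rfloor$.
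A chain with $O(T_h/T_{h-1})$ gaps joins that station to $T_{h-1}$.
Treat the right end in the same way.
There are $O(\Sigma)$ gaps in all, so $|w|_{G'}=O(\Sigma^2)$.

Since $(5/4)^{j_I}\le r$, we have $\Sigma=O(e^{\varepsilon(\log r)^\alpha}\log r)$.
Hence $|w|_{G'}\le e^{3\varepsilon(\log r)^\alpha}$ for large $r$.
Taking $\varepsilon$ small in terms of $K$ proves (b).
\end{proof}

\subsection{Colored Rulers}

We now show that these guarantees cannot be improved in the ranges of Table~\ref{tab:main}.
The words below are instances of Zimin's words \cite{Zimin}.
Tuning growth by the number of choices allowed at each dyadic scale is a familiar device; see \cite{SB}.

\begin{theorem}[Colored rulers give matching limits on expansion]\label{thm:ruler}
Let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing with $\omega(2r)=O(\omega(r))$.
There is a text language $H\subseteq F_2$ with $p_H(r)=\Theta(r\omega(r))$ for which every macro set $M$ satisfies the following.
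\begin{enumerate}
\item[(a)] If $\sum_{u\in M}1/\omega(|u|)<\infty$, then $f^H_{G'}(s)=O(s)$.
This applies to $\omega(r)=r^{d-1}$ at density $O(r^\theta)$ with $0\le\theta<d-1$, and to $\omega(r)=(\log r)^\alpha$ with $\alpha>1$ at density $O(\log r)$.
\item[(b)] Let $\omega(r)=r^{d-1}$ with $d>1$, and let $M$ have density $O(r^\theta)$.
Then $f^H_{G'}(s)\le e^{O(s)}$ if $\theta=d-1$, and $f^H_{G'}(s)\le\exp(e^{O(s)})$ if $d-1<\theta<d$.
\item[(c)] Let $M$ have density $O(\log r)$.
Then $f^H_{G'}(s)\le e^{O(s)}$.
If $\omega$ is unbounded, then $f^H_{G'}(s)\le e^{o(s)}$.
If $\omega(r)=(\log r)^\alpha$ with $0<\alpha\le1$, then $f^H_{G'}(s)\le\exp O((\log s)^{1/\alpha})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: The text.}
Put $b_j=2^{\lfloor\log_2\omega(2^{j+1})\rfloor-\lfloor\log_2\omega(2^j)\rfloor}$.
These are bounded positive integers, and $Q_j:=b_0\cdots b_{j-1}=\Theta(\omega(2^j))$.
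Let $E_j=\{j\bmod2\}\times\{1,\dots,b_j\}$.
The union of the $E_j$ is a finite alphabet.
Given letters $e_j\in E_j$, define the \emph{rulers}
\begin{equation}\label{eq:ruler}
Z_0=\text{the empty word},\qquad Z_{j+1}=Z_j\,e_j\,Z_j.
\end{equation}
There are $Q_j$ rulers $Z_j$, each of length $2^j-1$.
The $x$-th letter of a ruler is $e_{v(x)}$, where $v$ is the $2$-adic valuation.
List all rulers $Z_1$, then all rulers $Z_2$, and so on, each time in lexicographic order of $(e_0,e_1,\dots)$.
Let $H$ be the set of substrings of the resulting infinite word.

Fix $j\ge1$.
After a prefix of length $O(2^jQ_j)$, the text is a sequence of rulers $Z_j$ separated by at most one letter.
Successive ones are equal or cyclically consecutive in the lexicographic order.
So two successive rulers and their separator form one of $O(Q_j)$ words.
A substring of length $r\in[2^{j-1},2^j)$ begins in the prefix or lies in one of these words.
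Hence $p_H(r)=O(2^jQ_j)=O(r\omega(r))$.

\medskip\noindent\textbf{Step 2: Every word is rare.}
Choose the $e_j$ and a $2$-adic integer $z$ independently and uniformly.
The two-sided random word $X$ with letters $X_x=e_{v(z+x)}$ is stationary, and almost surely all its substrings lie in $H$.

Suppose $v(z-z')=i<j$.
Among any $2^{j+1}$ consecutive integers there is an $x$ with $v(z+x)=i+1$, and then $v(z'+x)=i$.
The corresponding letters have different first coordinates.
Thus $X[0,2^{j+1})$ determines $z$ modulo $2^j$, and then also $e_0,\dots,e_{j-1}$.
It takes any given value with probability at most $1/(2^jQ_j)$.
So there is a constant $C_0$ with
\begin{equation}\label{eq:rare}
\Pr\bigl(X[0,|u|)=u\bigr)\le\frac{C_0}{|u|\,\omega(|u|)}\qquad\text{for all nonempty }u.
\end{equation}
In particular $p_H(r)\ge r\omega(r)/C_0$.

To pass to two letters, replace the $i$-th letter by $110^i10^{L-3-i}$, where $L$ is the alphabet size plus four.
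Shift the image of $X$ by a uniform offset in $\{0,\dots,L-1\}$ to keep it stationary.
The pair $11$ occurs only at the start of a code block.
So a binary substring of length $r\ge3L$ determines the offset and at least $r/L-2$ original letters.
Both the growth estimate and \eqref{eq:rare} persist, with new constants.
Apart from stationarity and the fact that the substrings of $X$ lie in $H$, the remaining steps use only \eqref{eq:rare}.

\medskip\noindent\textbf{Step 3: Sparse macros cover few letters.}
A macro $u$ can cover a given letter of $X$ in $|u|$ ways, so it does so with probability at most $C_0/\omega(|u|)$.
Suppose $1\le\tau<T$ and
\begin{equation}\label{eq:gap}
C_0\sum_{u\in M,\ \tau<|u|\le T}\frac1{\omega(|u|)}\le\frac12.
\end{equation}
Then in some word of $H$ of length $\lfloor T\rfloor$, at least half of the letters lie in no occurrence of a macro longer than $\tau$.
This word needs at least $T/(4\tau)$ tokens.

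Under the hypothesis of (a), a single $\tau$ satisfies \eqref{eq:gap} for every $T$, so $f^H_{G'}(s)=O(s)$.
In the first listed case the series converges by summation over dyadic lengths.
In the second it converges because the $i$-th shortest macro has length $e^{\Omega(i)}$.

For the last claim of (c), the sum of $1/\omega(|u|)$ over macros with $\sqrt r<|u|\le r$ is $O((\log r)^{1-\alpha})$.
Split this range into $N$ intervals of equal ratio, with $N$ a large enough multiple of $(\log r)^{1-\alpha}$, rounded up.
One of them satisfies \eqref{eq:gap}.
So some word of length at most $r$ needs $\frac14r^{1/(2N)}=\exp\Omega((\log r)^\alpha)$ tokens, as required.

\medskip\noindent\textbf{Step 4: A token rarely skips a scale.}
Let $N=2s+1$, and let $1\le L_0<\dots<L_N$ be integers.
If a factorization of $X[0,L_N)$ has no token ending in $(L_{i-1},L_i]$, then a macro longer than $L_i-L_{i-1}$ begins in $[0,L_{i-1}]$.
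By \eqref{eq:rare}, the expected number of indices $i$ for which such a macro occurs is at most
\[
D=2C_0\sum_{i=1}^NL_{i-1}\sum_{u\in M,\ |u|>L_i-L_{i-1}}\frac1{|u|\,\omega(|u|)}.
\]
If $D\le N/2$, some word of $H$ of length $L_N$ needs at least $N/2>s$ tokens.
Then $f^H_{G'}(s)<L_N$.

For (b), put $\gamma=d-\theta\in(0,1]$.
The inner sum is $O((L_i-L_{i-1})^{-\gamma})$.
Take $L_0=1$ and $L_i=\lceil KL_{i-1}^{1/\gamma}\rceil$.
Then $D=O(NK^{-\gamma})$, which is at most $N/2$ for a large constant $K$.
The length $L_N$ is exponential in $s$ if $\gamma=1$, and doubly exponential otherwise.

For the rest of (c), fix $\lambda>1$ and take $L_i=\lfloor\lambda^{N+i}\rfloor$.
For large $N$ we have $L_i-L_{i-1}\ge(\lambda-1)L_{i-1}/2$.
So only macros longer than $\ell=(\lambda-1)L_0/2$ contribute to $D$.
For a given $u$, the contributing values $L_{i-1}$ sum to at most $4\lambda(\lambda-1)^{-2}\min(|u|,L_N)$.
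Logarithmic density gives $\sum_{u\in M}\min(1,L_N/|u|)=O(\log L_N)$.
Therefore
\[
D\le C\,\frac{\lambda\log\lambda}{(\lambda-1)^2}\cdot\frac N{\omega(\ell)}
\]
for large $N$, with $C$ independent of $\lambda$.
This is at most $N/2$ when $\lambda$ is a large constant.
If $\omega$ is unbounded, it is eventually at most $N/2$ for every fixed $\lambda>1$.
In both cases $f^H_{G'}(s)<\lambda^{4s+2}$ for large $s$.
\end{proof}

\begin{remark}\label{rem:library}
Part (a) also holds for the rulers themselves, over the alphabet of Step~1.
The word $X$ consists of copies of $Z_j$ separated by single letters.
For $j\ge1$, a given letter lies inside a copy with probability at least $1/2$, and it is then a uniform letter of a uniform ruler.
Choose $\tau$ so that the left side of \eqref{eq:gap} is at most $1/4$ for every $T$.
Then the average of $|Z_j|_{G'}$ is at least $|Z_j|/(2\tau)$ for every $j$.
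\end{remark}

\subsection{What Compression Guarantees}

We turn to the direction used in \cite{ABFM}, from compression to growth.
For sets of words, it is off by a factor $\log\log r$ in the exponent.

\begin{theorem}[Place notation allows superpolynomial growth]\label{thm:converse}
If $H\subseteq F_n$ has a macro set of density $O(\log r)$ with $f^H_{G'}(s)\ge e^{\Omega(s)}$, then $p_H(r)\le r^{O(\log\log r)}$.
Some hereditary $H\subseteq F_2$ has such a macro set and satisfies $p_H(r)\ge r^{\Omega(\log\log r)}$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.}
We count as in \cite[Theorem~2]{ABFM}.
A word of $H$ of length $r$ is a product of $O(\log r)$ tokens, each chosen from $O(\log r)$ possibilities.

\textbf{Lower bound.}
Let $H$ consist of the powers of $a$ and the words
\[
a^x\,b\,a^{2^{j_1}}b\cdots a^{2^{j_k}}b\,a^y,\qquad x,y,k\ge0,\quad j_1,\dots,j_k\ge k.
\]
Passing to a substring cannot increase $k$, so $H$ is hereditary.
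A word of length $r$ has $k\le\log_2r$.
The macros $a^{2^j}$ therefore spell it in $O(\log r)$ tokens.
Now take $k=\lfloor\frac13\log_2r\rfloor$, $x=0$, and $k\le j_i<2k$, and choose $y$ to make the length $r$.
This gives $k^k=r^{\Omega(\log\log r)}$ words.
\end{proof}

The caption of Table~1 in \cite{ABFM} asserts that linear expansion at polynomial density extends to all finitely presented monoids of exponential growth.
The same paper observes that groups escape such bounds, because arbitrarily long macros can nearly cancel.
The next example escapes although each nonzero element has only finitely many spellings.
Here $|w|_G$ is the length of a shortest spelling, and $f_{G'}$ is the expansion function of the whole monoid.
The relations simulate a small machine, in the manner of Post \cite{Post}.

\begin{theorem}[Relations allow place notation at exponential growth]\label{thm:machine}
There is a finitely presented monoid with zero that has exponential growth, in which every nonzero element has finitely many spellings, and in which a macro set of density $O(\log r)$ gives $f_{G'}(s)=e^{\Theta(s)}$.
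\end{theorem}

\begin{proof}
\textbf{Step 1: The presentation.}
The generators are $a,x,y,L,R$, two brackets, and $0$.
A \emph{block} is a word $[x^iLy^j]$, of \emph{value} $i+j$, or a word $[x^iRy^j]$, of value $i+2j$.
We call its letter $L$ or $R$ the \emph{head}.
Write $t$ for the block $[Ly]$.
The main relations are
\begin{equation}\label{eq:relations}
Ry=xxR,\qquad R\,]=L\,],\qquad xL=Ly,\qquad a\,[L=[R,\qquad ta=aat.
\end{equation}
In addition, $0$ absorbs every generator on either side.
Finally, we set equal to $0$ the words $[L]$ and $[xRy$, and every two-letter word that occurs in no product of $a$'s and blocks.

By the first three relations, every block of value $m$ equals $\langle m\rangle:=[Ly^m]=[x^mR]$.
The fourth gives $a\langle m\rangle=\langle2m\rangle$.
For odd $m\ge3$ we have $\langle m\rangle=[xRy^{(m-1)/2}]=0$.
So $\langle2^m\rangle=a^mt$, and a block whose value is not a power of two is zero.

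\medskip\noindent\textbf{Step 2: Exponential growth.}
Call a word \emph{sound} if it is a product of $a$'s and blocks whose values are powers of two.
Assign to $a$ the map $z\mapsto z+1$, to a block of value $2^m$ the map $z\mapsto2z+m$, and to a sound word the composition of its maps.
No zero relation applies to a sound word.
Each relation in \eqref{eq:relations}, used in either direction, preserves both soundness and the map.
The $2^k$ products of $k$ factors from $\{t,at\}$ have different maps and length at most $5k$.
Hence growth is exponential.

\medskip\noindent\textbf{Step 3: Finitely many spellings.}
A sound word with map $z\mapsto2^kz+m$ has $k$ blocks, each of value at most $2^m$, and at most $m$ letters $a$.
So only finitely many sound words share a map.

A spelling of a nonzero element contains no forbidden pair, and so is a substring of a product of $a$'s and blocks.
It either lies strictly inside one block or has the form $\sigma v\pi$.
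Here $v$ is sound, $\sigma$ is a proper suffix of a block, and $\pi$ is a proper prefix of a block; each may be empty.
Only the relations \eqref{eq:relations} can act on it.
A partial block without a head never changes.
A partial block with a head has a value, given by the same formulas, which bounds its length and is preserved by the first three relations.

The only other relation that can touch a partial block is the fourth, acting on $\pi$.
When the head of $\pi$ is $R$, record the map of $va$ and half the value of $\pi$.
When it is $L$, record the map of $v$ and the value of $\pi$.
If $\pi$ has no head, record only the map of $v$.
As $\pi$ has no closing bracket, the record is preserved by all five relations.
Thus $\sigma$, $v$, and $\pi$ each have finitely many possibilities.

\medskip\noindent\textbf{Step 4: Expansion.}
Let $M=\{a^{2^j},x^{2^j},y^{2^j},t^{2^j}:j\ge0\}$.
Powers of $a$, $x$, and $y$ have unique spellings, and every spelling of $t^k$ has $k$ blocks.
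So $M$ has density $O(\log r)$.

Consider a spelling of length at most $r$ of a nonzero element.
Binary notation writes its partial blocks in $O(\log r)$ tokens.
It does the same for $v$ if $v$ is a power of $a$.
Otherwise $v$ has $k$ blocks with $1\le k\le r$.
Rewriting each block as $a^it$ and applying $ta=aat$ gives, for some $m$,
\[
v=a^mt^k=[\,L\,y^{2^m}\,]\;t^{k-1}.
\]
However large $m$ is, this costs $O(\log r)$ tokens.
Thus $f_{G'}(s)\ge e^{\Omega(s)}$.
The element $a^{2^{s+1}-1}$ needs $s+1$ tokens, so $f_{G'}(s)<2^{s+1}$.
\end{proof}

\begin{remark}
At polynomial density there is a simpler, cancellative example.
The monoid $\langle a,t\mid ta=a^2t\rangle$ has exponential growth, and its elements are the distinct products $a^mt^k$.
By the four-square theorem, the macros $a^{i^2}$ and $t^{i^2}$ give $f_{G'}(8)=\infty$ at density $O(\sqrt r)$.
The corresponding Baumslag--Solitar group also appears in the study of macro libraries in \cite{Learn}.
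\end{remark}

\section{Interpreting the MathLib Data}\label{sec:mathlib}

For the macros of place notation, Table~2 of \cite{ABFM} predicts constant wrapped length (the tokens in a definition) and unwrapped length exponential in depth.
Agreement with these predictions is part of the evidence that HM resembles $A_n$ at logarithmic density.
The authors then pose the problem of finding the corresponding macro set.

Regard \eqref{eq:ruler} as a library of definitions, with $\omega(r)=r^{d-1}$ and $d>1$.
Each definition has at most three tokens.
An entry of depth $j$ has unwrapped length $2^j-1$, or one bit per level, which is close to the slope measured in MathLib.
The library has $\Theta(r^{d-1})$ entries of length at most $r$, and its substrings have polynomial growth.
Yet by Remark~\ref{rem:library}, no macro set of density $O(r^\theta)$ with $\theta<d-1$ shortens its entries by more than a constant factor on average.
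This holds even if the macros are chosen from outside the library.

So these two depth laws and polynomial growth, taken together, do not imply that a useful logarithmic macro set exists.
MathLib may well have one, but that would be a further fact about it.

\section{Discussion}\label{sec:discussion}

\subsection{Why text languages?}

Theorem~\ref{thm:log}(a) fails for general hereditary sets.
Let $H$ consist of the substrings of the periodic words $(ba^{2^j})^\infty$ for $j\ge0$.
It has $r+1$ words of length $r$ with at most one $b$, and at most $\sum_{2^j<r}(2^j+1)$ others, so its growth is linear.

A macro containing two $b$'s occurs in at most one of the periodic words.
At logarithmic density, some $j\le\frac12\log_2r$ therefore has only $O(1)$ such macros of length at most $r$.
Its other usable tokens have length $O(\sqrt r)$.
The lengths of products of $O(\log r)$ of these tokens lie in $(\log r)^{O(1)}$ intervals of length $O(\sqrt r\log r)$.
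These cannot cover $[0,r]$, so expansion is not exponential.
A single text of linear growth avoids this because each run must begin or end somewhere, and every endpoint contributes to growth.

\subsection{Why relations change the answer}

In $F_n$, a macro used to spell $w$ is no longer than $w$.
Density then limits the number of choices for each token, and counting gives Theorem~\ref{thm:converse}.
In Theorem~\ref{thm:machine}, a short element has the enormously long factor $y^{2^m}$, and the choice of this one macro carries almost all its information.
The counting argument of \cite[Theorem~4]{ABFM} thus needs a bound on the lengths of factors in addition to exponential growth.

\section{Outlook}\label{sec:outlook}

Three questions remain open here.
First, for $d>1$ the jump from linear to exponential expansion occurs between densities $r^{d-1}/(\log r)^{1+\varepsilon}$ and $r^{d-1}$, by Theorems~\ref{thm:ruler}(a) and~\ref{thm:poly}(a).
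Do the intermediate rates of Theorem~\ref{thm:log}(b) fill this window for every hereditary set?

Second, can the monoid of Theorem~\ref{thm:machine} be replaced by a finitely presented cancellative one, still with finitely many spellings for each element?

Third, our constructions spend about $p_H(r)/r$ macros at scale $r$.
Estimating this ratio for the unwrapped terms of a formal library would show how far that library lies from the range in which growth alone guarantees place notation.

\end{document}
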